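# Sharp envelopes for the radial density of an isotropic log-concave vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an isotropic log-concave random vector in $\mathbb R^p$, $p\ge2$. Without any symmetry assumption, we bound the density of $\|X\|$ at every point in terms of $p$ and the standard deviation $\sigma$ of $\|X\|$. The bound is optimal at every radius and for every order of magnitude of $\sigma$, up to universal constants in the prefactor and the exponent. For spherically symmetric $X$ we also find the envelope exactly. The main tool is a local inequality for functions with bounded Hessian, derived from needle decompositions and the recently proved Kannan–Lovász–Simonovits conjecture.

## 1 Introduction

### 1.1 Notation

Throughout, $p\ge 2$. We write $\|x\|$ for the Euclidean norm, and $\|A\|_2$, $\|A\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For a radius $r>0$, put
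$$\Delta=r-\sqrt p,\qquad \rho=r/\sqrt p,\qquad \iota(\rho)=\rho-1-\log\rho .$$
If $\rho\le1$, then $p\iota(\rho)\ge\Delta^2/2$. If $\rho\ge1$, then $p\iota(\rho)\le\Delta^2/2$ and $p\iota(\rho)\asymp\min(\Delta^2,\Delta\sqrt p)$.

### 1.2 Radial Densities

Let $X$ be isotropic (mean zero, identity covariance) with upper semi-continuous log-concave density $f$ on $\mathbb R^p$. Then $R=\|X\|$ has density
$$h(r)=r^{p-1}\int_{\mathbb S^{p-1}}f(r\theta)\,d\theta .$$
Let $\mathcal R$ be the class of all such $h$, and let $\sigma_h$ be the standard deviation of $R$. Let $\mathcal H\subset\mathcal R$ be the subclass arising from spherically symmetric $X$. It consists of the densities $r^{p-1}g(r)$ with second moment $p$ and with $g$ log-concave, non-increasing and upper semi-continuous.

Our starting point is Theorem 12 of the manuscript [M]. Up to constants, it states that
$$\sup_{h\in\mathcal H}h(r)\le \frac{C}{p^{-1/2}+|\Delta|}\,e^{-c|\Delta|}.\tag{1}$$
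Its proof relies on the log-concavity of $h$. This fails in $\mathcal R$, already for the uniform distribution on a square.

We remove the symmetry assumption and find the correct exponent. For $\sigma\in(0,\infty]$, define
$$\Psi_\sigma(r)=\begin{cases}|\Delta|/\sigma+p\,\iota(\rho)& r\le\sqrt p,\\[2pt] \min\bigl\{\Delta/\sigma+\Delta^2,\ \sqrt{\Delta r}\bigr\}& r\ge\sqrt p.\end{cases}$$
Our main result, Theorem 8, is that every $h\in\mathcal R$ satisfies
$$h(r)\le\frac{C}{\sigma_h+|\Delta|}\,e^{-c\Psi_{\sigma_h}(r)}\qquad\text{for all }r>0,$$
with matching examples for every $r$ and every order of magnitude of $\sigma_h$.

Corollary 9 deduces the envelope of $\mathcal R$, up to constants in the prefactor and exponent. Since $\Psi_\infty(r)\ge|\Delta|-1/2$, it contains (1). Corollary 10 shows that every $h\in\mathcal R$ has order $1/\sigma_h$ near $\sqrt p$. Proposition 11 evaluates the left side of (1) exactly.

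### 1.3 Related Work

The bound (1) combines the variance estimate of Bobkov [2003] with the envelope of Kim and Samworth [2016]. Xu and Samworth [2021] developed the associated estimation theory for homothetic densities, whose radial variable is again log-concave. Feng et al. [2021] found the exact envelope of the isotropic log-concave densities on the line.

Without symmetry, tails of $R$ were bounded by Paouris [2006] and Guédon and Milman [2011]. Klartag and Lehec [2025b] proved that $\sigma_h\le C$, and Chen and Klartag [2026] obtained the sharp inequality $\operatorname{Var}(R^2)\le8p$. The Kannan–Lovász–Simonovits (KLS) theorem [Bizeul et al., 2026] gives exponential tails. Brazitikos and Milman [2026] proved a Gaussian lower tail.

These results concern tail probabilities and variances, and their bounds do not improve when $\sigma_h$ is small. The standard local tool is the inequality of Carbery and Wright [2001]. Together with Lemma 6 and Corollary 7 below, it gives $h\le Cp^{1/4}\sigma_h^{-1/2}$ near $\sqrt p$, which loses a factor $p^{1/4}$ when $\sigma_h\asymp1$. The main new step here is Proposition 2, which removes this loss and supplies the dependence on $\sigma_h$ in the upper tail.

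## 2 Log-Concavity

We use the following known results. Facts (F3) and (F4) come from recent preprints.

**(F1)** [Kim and Samworth, 2016, Theorem 2]. If a real random variable $Z$ has mean zero, standard deviation $\delta$ and log-concave density $\varphi$, then
$$\varphi(z)\le C\delta^{-1}e^{-c|z|/\delta}.$$
Hence $\delta\le C\,\mathbb E|Z|$, and $(\mathbb EZ^4)^{1/2}\le C_0\delta^2$ for a universal $C_0\ge1$.

Moreover, $\varphi$ is non-increasing on $[6\delta,\infty)$. Otherwise it would be non-decreasing up to $6\delta$, giving the impossible inequality $\mathbb P(2\delta\le Z\le6\delta)\ge\mathbb P(|Z|\le2\delta)\ge3/4$.

**(F2)** An isotropic log-concave density satisfies $\sup f\le e^pf(0)$ [Fradelizi, 1997]. It also satisfies $\sup f\le C^p$, by the slicing theorem [Klartag and Lehec, 2025a].

**(F3)** The KLS theorem [Bizeul et al., 2026; see also Balasubramanian and Kasiviswanathan, 2026]. If $X$ is isotropic and log-concave, then $\operatorname{Var}w(X)\le C\,\mathbb E\|\nabla w(X)\|^2$ for locally Lipschitz $w$. By Gromov and Milman [1983], it follows that $\mathbb Ee^{c|w(X)-\mathbb Ew(X)|}\le C$ for $1$-Lipschitz $w$.

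In particular, if $Y$ is log-concave with mean $b$ and covariance $A$, and $M$ is symmetric, then
$$\operatorname{Var}\{(Y-b)^\top M(Y-b)\}\le C\|A^{1/2}MA^{1/2}\|_F^2,\qquad \operatorname{Var}\|Y\|^2\le C\bigl(\|A\|_F^2+\|A\|_2\|b\|^2\bigr).\tag{2}$$
The quadratic case was obtained earlier by Letwin [2026].

**(F4)** [Brazitikos and Milman, 2026, Theorem 4.2, with the thin-shell theorem]. If $X$ is isotropic and log-concave, then $\mathbb P(\|X\|\le\sqrt p-x)\le e^{-cx^2}$ for $x\ge0$.

**(F5)** Needle decomposition [Klartag, 2017, Theorems 1.2 and 1.5]. Let $X$ have a smooth, positive, log-concave density on $\mathbb R^p$, and let $G$ be continuous with polynomial growth. Then there are a $1$-Lipschitz function $w$ and a disintegration of the law of $X$ over a partition of $\mathbb R^p$ into points and intervals of lines, called needles. For almost every needle $I$:

- $\mathbb E\{G(X)\mid I\}=\mathbb EG(X)$;
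- $w$ is an arclength parameter on $I$;
- unless $I$ is a point, the conditional law has a log-concave density on $I$.

## 3 A Local Inequality

In the setting of (F5), conditionally on $I$, write $X=x_I+Ze_I$. Here $x_I=\mathbb E(X\mid I)$ and $e_I$ is a unit vector along $I$. Let $\delta^2=\mathbb E(Z^2\mid I)$. On point needles, $Z=\delta=0$.

We first show that needles are short. Controlling them through the concentration of $w$ is an idea from Klartag [2017].

**Lemma 1.** *If $X$ is also isotropic, then $\mathbb P\{\max(|Z|,\delta)>\ell\}\le Ce^{-c\ell}$ for all $\ell\ge0$.*

*Proof.* Normalise $w$ so that $\mathbb Ew(X)=0$. We have $|Z|=|w(X)-\mathbb E\{w(X)\mid I\}|$. By (F3), Cauchy–Schwarz and the conditional Jensen inequality, $\mathbb Ee^{c|Z|}\le C$. By (F1), $\delta\le C\,\mathbb E(|Z|\mid I)$, so Jensen's inequality also gives $\mathbb Ee^{c\delta}\le C$. ∎

A function with bounded Hessian is nearly affine on a short needle, so its conditional law is nearly log-concave. The choice of $G$ lets us fix the scale of that law on all needles at once.

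**Proposition 2.** *Let $X$ be isotropic and log-concave. Let $F\in C^2(\mathbb R^p)$ satisfy $\|\nabla^2F\|_2\le2$ everywhere, and let $F=F(X)$ have mean $m$ and standard deviation $s>0$. For $u\in\mathbb R$, put $a=m+u$. Then:*

1. *$\mathbb P(|F-a|\le1)\le C/(s+|u|)$.*
2. *$\mathbb P(|F-m|>|u|)\le C\exp\{-c\min(|u|/s,\sqrt{|u|})\}$.*
3. *If $|u|>200(s+1)$, then*
$$\mathbb P(|F-a|\le1)\le\frac{14}{|u|}\,\mathbb P\Bigl(\frac{F-m}{u}\ge\frac12\Bigr)+Ce^{-c\sqrt{|u|}}.$$

*Proof.* Let $N$ be an independent standard Gaussian vector. The vectors $(X+\epsilon N)/\sqrt{1+\epsilon^2}$ are isotropic and have smooth, positive, log-concave densities. As $\epsilon\to0$, their laws converge in total variation to that of $X$, and the mean and variance of $F$ converge. We may therefore assume that (F5) applies.

On a needle, let $\psi(z)=F(x_I+ze_I)$, $\alpha=\psi(0)$ and $\beta=\psi'(0)$. Then
$$|\psi(z)-\alpha-\beta z|\le z^2,\qquad|\psi'(z)-\beta|\le2|z|.\tag{3}$$
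For $\ell>0$, let $S=\{z\in[-\ell,\ell]:|\psi(z)-a|\le1\}$. By (3),
$$|\beta|\ge4\ell\quad\Longrightarrow\quad S\text{ has length at most }4/|\beta|.\tag{4}$$
Put $\eta=(400C_0)^{-1/2}$.

*Claim 1.* Let $v^2=\mathbb E(F-a)^2=s^2+u^2$. We may assume $v\ge4$. Use the decomposition for $G=(F-a)^2$, and take $\ell=\eta\sqrt v$. By Lemma 1, the event $\max(|Z|,\delta)>\ell$ has probability at most $C/v$. Point needles contribute nothing, because $|F-a|=v$ on them.

Consider a needle with $0<\delta\le\ell$ and $S\neq\emptyset$. Let $z_0\in S$ have minimal modulus. By (3), $|\alpha-a|\le1+|\beta z_0|+\ell^2$. The conditional $L^2$ norm of $F-a$ equals $v$, so
$$v\le|\alpha-a|+|\beta|\delta+C_0\delta^2\le1+\frac{v}{200}+|\beta|(|z_0|+\delta).$$
Thus $|\beta|(|z_0|+\delta)\ge v/2$. In particular, $|\beta|\ge v/(4\ell)\ge4\ell$. By (4) and (F1),
$$\mathbb P(Z\in S\mid I)\le\frac{8(|z_0|+\delta)}{v}\cdot\frac C\delta e^{-c|z_0|/\delta}\le\frac Cv .$$
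Averaging over needles proves the claim.

*Claim 2.* Use instead the decomposition for $G=(F-m)^2$. By (3) and $\mathbb E(Z\mid I)=0$,
$$\{(\alpha-m)^2+\beta^2\delta^2\}^{1/2}\le s+C_0\delta^2.\tag{5}$$
With the convention $0/0=0$, this gives
$$|F-m|\le s(1+|Z|/\delta)+C(\delta^2+Z^2).$$
The variables $|Z|/\delta$, $\delta$ and $|Z|$ have universal exponential tails, by (F1) and Lemma 1. The claim follows.

*Claim 3.* Replacing $F$ by $-F$ if needed, assume $u>0$. Keep the decomposition from Claim 2, and take $\ell=\eta\sqrt u$. The event $\max(|Z|,\delta)>\ell$ has probability at most $Ce^{-c\sqrt u}$. Point needles contribute nothing, because $|F-m|=s$ on them.

Consider a needle with $0<\delta\le\ell$ and $S\ne\emptyset$, oriented so that $\beta\ge0$. By (5), both $|\alpha-m|$ and $\beta\delta$ are at most $u/100$. Every $z\in S$ therefore satisfies
$$|\beta z-u|\le1+u/100+\ell^2\le u/20 .$$
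Hence $\beta\ge0.95u/\ell\ge4\ell$ and $S\subset[0.95u/\beta,\ell]$.

The interval $J=[0.6u/\beta,\,0.9u/\beta]$ lies to the right of $6\delta$ and to the left of $S$. By (3), $\psi-m\ge u/2$ on $J$. The conditional density of $Z$ is non-increasing beyond $6\delta$, so (4) gives
$$\mathbb P(Z\in S\mid I)\le\frac{4/\beta}{0.3u/\beta}\,\mathbb P(Z\in J\mid I)\le\frac{14}u\,\mathbb P(F-m\ge u/2\mid I).$$
Averaging over needles completes the proof. ∎

**Remark:** Together, the three claims give
$$\mathbb P(|F-m-u|\le1)\le\frac{C}{s+|u|}\exp\bigl\{-c\min(|u|/s,\sqrt{|u|})\bigr\}.$$
This covers squared Mahalanobis distances with misspecified centre and scatter. It applies to $(Y-\mu)^\top\Sigma^{-1}(Y-\mu)$ for any $Y$ with a log-concave density, any $\mu\in\mathbb R^p$ and any $\Sigma\succeq\operatorname{Cov}(Y)$.

## 4 Tail Bounds

From now on, $X$ is isotropic and log-concave, $Q=\|X\|^2$ and $s^2=\operatorname{Var}Q$. By (2), $s\le C\sqrt p$.

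The next two lemmas are auxiliary. They account only for the term $\Delta^2$ in $\Psi_\sigma$ to the right of $\sqrt p$. The first uses Gaussian tilts, as Brazitikos and Milman [2026] do for the lower tail.

**Lemma 3.** *Let $T>0$. Let $Y$ be compactly supported, with mean $b$, covariance $A$, and density equal to $e^{-T\|x\|^2/2}$ times a log-concave function. For $0\le\theta\le T/4$,*
$$\log\mathbb Ee^{\theta(\|Y\|^2-\mathbb E\|Y\|^2)}\le C\theta^2\bigl(\|A\|_F^2+\|b\|^2/T\bigr).$$

*Proof.* Tilt the law of $Y$ by $e^{\theta\|x\|^2}$. Under the tilted law, let $b_\theta,A_\theta$ be the mean and covariance, and let $v_\theta$ be the standard deviation of $\|x\|^2$. This law is log-concave, and the Brascamp–Lieb inequality gives $\|A_\theta\|_2\le K:=2/T$.

Put $y_\theta=\|A_\theta\|_F+\sqrt K\|b_\theta\|$, so that $v_\theta\le Cy_\theta$ by (2). The derivatives $b_\theta'$ and $A_\theta'$ are the covariances of $\|x\|^2$ with $x$ and with $(x-b_\theta)(x-b_\theta)^\top$. By Cauchy–Schwarz and (2),
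$$\|b'_\theta\|\le\sqrt K\,v_\theta,\qquad\|A'_\theta\|_F\le CKv_\theta .$$
Therefore $y_\theta\le y_0+CK\int_0^\theta y_\xi\,d\xi$. Since $K\theta\le1/2$, Grönwall's inequality gives $v_\theta\le Cy_0$. The result follows because $v_\theta^2$ is the second derivative of the cumulant generating function. ∎

**Lemma 4.** *For $u>0$, we have $\mathbb P(Q>p+u)\le C\exp\{-c\min(u^2/p,\sqrt u)\}$.*

*Proof.* By conditioning on large balls, standardising and passing to the limit, we may assume that the law $\mu$ of $X$ has compact support.

We use the stochastic localisation of Eldan [2013], in the form presented by Klartag and Lehec [2024]. This is a process of probability measures $\mu_t(dx)\propto e^{y_t^\top x-t\|x\|^2/2}\mu(dx)$ with $\mu_0=\mu$. For bounded measurable $\phi$,
$$d\int\phi\,d\mu_t=\operatorname{Cov}_{\mu_t}(\phi,x)^\top dW_t,$$
where $W$ is a standard Brownian motion. Let $b_t,A_t$ be the mean and covariance of $\mu_t$. Klartag and Lehec [2024, Theorem 61] show that
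$$\mathbb P(\|A_t\|_2\ge2\text{ for some }t\le T)\le e^{-c/T}\qquad\text{if }T\le c/\log^2p.\tag{6}$$

Take $T=\epsilon\min(u/p,u^{-1/2})$, where $\epsilon\le1$ is a small universal constant. Then $T\le\epsilon p^{-1/3}$, so (6) applies. Put $B=8Tp+2$, and let $\tau$ be the first time that $\|A_t\|_2\ge2$ or $\|b_t\|^2\ge B$.

Since $db_t=A_t\,dW_t$, we have
$$d\|b_t\|^2=2b_t^\top A_t\,dW_t+\|A_t\|_F^2\,dt .$$
Up to time $\tau\wedge T$, the drift contributes at most $4Tp\le B/2$, and the quadratic variation is at most $16BT$. The exponential martingale inequality and (6) give
$$\mathbb P(\tau\le T)\le e^{-c/T}+e^{-B/(128T)}\le2e^{-c/T}.$$

The martingale $N_t=\int\|x\|^2d\mu_t$ starts at $p$. Before time $\tau$, its quadratic variation grows at rate at most $\|A_t\|_2\operatorname{Var}_{\mu_t}\|x\|^2\le Cp$, by (2). Thus, with $\theta=T/4$,
$$\mathbb Ee^{\theta(N_{\tau\wedge T}-p)}\le e^{CT^2p}.$$
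On $\{\tau>T\}$, Lemma 3 gives $\int e^{\theta(\|x\|^2-N_T)}d\mu_T\le Ce^{CT^2p}$. Since $\mu=\mathbb E\mu_T$, Markov's inequality yields
$$\mathbb P(Q>p+u)\le2e^{-c/T}+Ce^{-Tu/4+CT^2p}.$$
Finally, $1/T\ge\sqrt u$, $T^2p\le\epsilon Tu$ and $Tu=\epsilon\min(u^2/p,\sqrt u)$. A sufficiently small $\epsilon$ gives the result. ∎

Define
$$D(u)=\begin{cases}|u|/s+u^2/p&u\le0,\\ \min\{u/s+u^2/p,\ \sqrt u\}&u\ge0.\end{cases}$$

**Corollary 5.** *For $u\ne0$, we have $\mathbb P\{(Q-p)/u\ge1/2\}\le Ce^{-cD(u)}$.*

*Proof.* For $u>0$, apply Proposition 2(2) and Lemma 4 at $u/2$, and take the better bound.

For $u<0$, (F4) gives the bound $e^{-cu^2/p}$. To bring in $s$, we use a standard argument for convex functions (cf. Paouris and Valettas [2019]). By Prékopa's theorem, $a\mapsto\mathbb P(Q\le a)$ is log-concave. It is at most $1/4$ at $p-2s$ and at least $3/4$ at $p+2s$. Hence
$$\mathbb P(Q\le p-2s-x)\le3^{-x/(4s)}\qquad(x\ge0).$$
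This gives the bound $Ce^{-c|u|/s}$, and we again take the better of the two. ∎

## 5 Envelope Bounds

We begin with two crude pointwise estimates.

**Lemma 6.** *There is a universal $\rho_0\in(0,1/16]$ such that every $h\in\mathcal R$ satisfies*

1. *$h(r)\le e^2\max(p/r,2r)\,\mathbb P(r^2-1\le Q\le r^2)$ for all $r>0$;*
2. *$h(r)\le\rho^{p/4}$ whenever $\rho\le\rho_0$.*

*Proof.* For $0<\lambda\le1$, (F2) gives
$$f(\lambda x)\ge f(x)^\lambda f(0)^{1-\lambda}\ge e^{-p(1-\lambda)}f(x).$$
Put $\epsilon=1/\max(p,2r^2)$. For $\lambda\in[1-\epsilon,1]$, it follows that $h(\lambda r)\ge e^{-2}h(r)$, while $r^2-1\le\lambda^2r^2\le r^2$. Integrating $h$ over $[(1-\epsilon)r,r]$ proves the first claim.

The unit sphere has area at most $p(2\pi e/p)^{p/2}$. So (F2) gives $h(r)\le\sqrt p\,C^p\rho^{p-1}\le(C\rho)^{p-1}$. For $\rho$ below a universal constant, this is at most $\rho^{(p-1)/2}\le\rho^{p/4}$. ∎

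**Corollary 7.** *For $h\in\mathcal R$, we have $\sigma_h\asymp s/\sqrt p$ and $c\le s\le C\sqrt p$. In particular, $cp^{-1/2}\le\sigma_h\le C$.*

*Proof.* First, $\sigma_h^2\le\mathbb E(R-\sqrt p)^2\le s^2/p\le C$.

By Lemma 6(2) and Markov's inequality, $R$ lies in $[\rho_0\sqrt p,2\sqrt p]$ with probability at least $1/2$. On this interval, Lemma 6(1) and Proposition 2(1) give $h\le M:=C\sqrt p/\max(1,s)$. Hence $\mathbb P\{|R-\mathbb ER|\ge1/(8M)\}\ge1/4$, and so $\sigma_h\ge c\max(1,s)/\sqrt p$. The two bounds on $\sigma_h$ give all the assertions. ∎

**Theorem 8.** *There are universal constants $c,C>0$ such that the following hold for all $p\ge2$ and $r>0$.*

1. *Every $h\in\mathcal R$ satisfies*
$$h(r)\le\frac C{\sigma_h+|\Delta|}\,e^{-c\Psi_{\sigma_h}(r)}.$$
2. *For every $\sigma\in[p^{-1/2},1]$, there is $h\in\mathcal R$ with $c\sigma\le\sigma_h\le C\sigma$ and*
$$h(r)\ge\frac c\sigma\,e^{-C\Psi_\sigma(r)}.$$

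*Proof. Upper bound.* Suppose first that $\rho\le\rho_0$. Corollary 7 gives $\Psi_{\sigma_h}(r)\le Cp\log(1/\rho)$ and $\sigma_h+|\Delta|\le C\sqrt p\le C\rho^{-p/8}$. The bound then follows from Lemma 6(2).

Now let $\rho\ge\rho_0$, and put $u=r^2-p=\Delta(r+\sqrt p)$. We claim that
$$\mathbb P(r^2-1\le Q\le r^2)\le\frac C{s+|u|}\,e^{-cD(u)}.\tag{7}$$
There are three cases.

- Suppose $|u|\le200(s+1)$. Then $D(u)\le C$ by Corollary 7, and Proposition 2(1) gives (7).
- Suppose $|u|>200(s+1)$ and $D(u)\le\sqrt{|u|}$. Proposition 2(3) and Corollary 5 bound the probability by $C|u|^{-1}e^{-cD(u)}+Ce^{-c\sqrt{|u|}}$. The last term is at most $C|u|^{-1}e^{-cD(u)/2}$.
- Suppose $|u|>200(s+1)$ and $D(u)>\sqrt{|u|}$. Then $u<0$. Corollary 5 bounds the probability by $Ce^{-cD(u)}\le C|u|^{-1}e^{-cD(u)/2}$.

This proves (7). By Lemma 6(1),
$$h(r)\le\frac{Cr}{s+|u|}\,e^{-cD(u)}.$$

For the prefactor, note that $|u|/r\ge|\Delta|$. If $r\le2\sqrt p$, then $s/r\ge\sigma_h/2$. If $r>2\sqrt p$, then $|\Delta|\ge c\sigma_h$. In both cases $(s+|u|)/r\ge c(\sigma_h+|\Delta|)$.

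For the exponent, we have $|u|\ge|\Delta|\max(r,\sqrt p)$ and $s\le C\sigma_h\sqrt p$. Also $p\iota(\rho)\le C\Delta^2$ for $\rho\ge\rho_0$. Therefore $D(u)\ge c\Psi_{\sigma_h}(r)$, which proves the first claim.

*Lower bound, first example.* Let $R_0$ have density $h_0\propto e^{-V}$ on $(0,\infty)$, where
$$V(x)=(p-1)\,\iota(x/\sqrt p)+\frac{|x-\sqrt p|}{2\sigma}.$$
The function $x^{1-p}h_0(x)$ is log-concave. It is non-increasing because $(p-1)/\sqrt p\ge1/(2\sigma)$.

We have $V(x)\ge|x-\sqrt p|/(2\sigma)$ everywhere, and $V\le1$ on $[\sqrt p,\sqrt p+\sigma]$. Thus $\int e^{-V}\in[\sigma/e,4\sigma]$, and
$$h_0\le e/\sigma,\qquad\mathbb E(R_0-\sqrt p)^2\le C\sigma^2,\qquad\mathbb P(R_0\ge\sqrt p)\ge1/(4e).$$
Let $\kappa=(\mathbb ER_0^2/p)^{1/2}$. These bounds give $\kappa\asymp1$ and $|\kappa-1|\le C\sigma/\sqrt p$. They also show that $h(x)=\kappa h_0(\kappa x)$, which belongs to $\mathcal H$, has $\sigma_h\asymp\sigma$.

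Now
$$\iota(\kappa\rho)=\iota(\kappa)+\iota(\rho)+(\kappa-1)(\rho-1),\qquad p\iota(\kappa)\le C,\qquad|\kappa r-\sqrt p|\le C(|\Delta|+\sigma).$$
Consequently,
$$h(r)\ge\frac c\sigma\exp\bigl\{-C\bigl(|\Delta|/\sigma+p\iota(\rho)\bigr)\bigr\}\qquad\text{for all }r>0.\tag{8}$$
This proves the second claim when $\Delta\le K\sigma$, for any fixed universal $K\ge1$. It also proves it when $\Delta>0$ and $\Psi_\sigma(r)=\Delta/\sigma+\Delta^2$.

*Lower bound, second example.* It remains to obtain $h(r)\ge c\sigma^{-1}e^{-C\sqrt{\Delta r}}$ when $\Delta>K\sigma$.

Take $X=(Y,X')$ with independent components, where $Y$ is Laplace with mean zero and variance one. If $p\ge3$, let $X'$ be the spherically symmetric vector of the first example, in dimension $p-1$ and with parameter $\max\{\sigma,(p-1)^{-1/2}\}$. If $p=2$, let $X'$ be standard normal. By Corollary 7, $\operatorname{Var}\|X'\|^2\asymp p\sigma^2$. Since $p\sigma^2\ge1$, also $\operatorname{Var}Q\asymp p\sigma^2$, and hence $\sigma_h\asymp\sigma$.

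Here $u=r^2-p\ge2K\sigma\sqrt p\ge1$. For $K$ large enough, Chebyshev's inequality gives $0<r^2-\|X'\|^2\le3u$ with probability at least $1/2$. The density of $Y^2$ is the decreasing function $v\mapsto e^{-\sqrt{2v}}/\sqrt{2v}$. By convolution and the continuity of $h$,
$$h(r)\ge\frac{r\,e^{-\sqrt{6u}}}{\sqrt{6u}}\ge r\,e^{-2\sqrt{6u}}.$$
Since $r\ge1/\sigma$ and $u\le2\Delta r$, this is the required bound. ∎

Optimising over $\sigma$ gives the envelope of the whole class.

**Corollary 9.** *For all $p\ge2$ and $r>0$,*
$$\frac{c\,e^{-C\Psi_\infty(r)}}{p^{-1/2}+|\Delta|}\le\sup_{h\in\mathcal R}h(r)\le\frac{C\,e^{-c\Psi_\infty(r)}}{p^{-1/2}+|\Delta|}.$$

*Proof.* For the upper bound, use $\sigma_h\ge cp^{-1/2}$ and $\Psi_{\sigma_h}\ge\Psi_\infty$. For the lower bound, take $\sigma=\min(1,p^{-1/2}+|\Delta|)$. Then $|\Delta|/\sigma\le\max(1,|\Delta|)\le1+\Delta^2$, so $\Psi_\sigma\le1+3\Psi_\infty$. ∎

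Near $\sqrt p$, the bound in Theorem 8(1) has the right order for every member of the class.

**Corollary 10.** *There is a universal $c_0>0$ such that $h(r)\asymp1/\sigma_h$ whenever $h\in\mathcal R$ and $|\Delta|\le c_0\sigma_h$.*

*Proof.* Theorem 8 gives $h\le C/\sigma_h$. By Proposition 2(2) and Corollary 7, $\mathbb E(Q-p)^4\le Cs^4$. Hölder's inequality then gives $\mathbb E(Q-p)_+=\mathbb E(Q-p)_-\ge cs$. By Cauchy–Schwarz, $Q-p$ takes each sign with probability at least a universal $c_1>0$.

Let $H$ be the distribution function of $R$. If $c_0$ is small and $|\Delta|\le c_0\sigma_h$, the upper bound on $h$ gives $H(r)\in[c_1/2,1-c_1/2]$. Chebyshev's inequality gives $H(r+K\sigma_h)\ge1-c_1/4$ for a universal $K$. By Prékopa's theorem $H$ is log-concave, so for almost every such $r$,
$$h(r)\ge\frac{H(r)}{K\sigma_h}\log\frac{H(r+K\sigma_h)}{H(r)}\ge\frac c{\sigma_h}.$$
The function $h$ is upper semi-continuous by Fatou's lemma, so the bound holds for all such $r$. ∎

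## 6 Spherical Symmetry

We return to the class $\mathcal H$ of [M]. For $r>0$, define
$$g_{r,\lambda}(x)=\begin{cases}e^{-\lambda(x-r)_+}&\text{if }r<\sqrt{p+2},\quad\lambda>0,\\ e^{-\lambda x}\,\mathbb 1_{\{x\le r\}}&\text{if }r\ge\sqrt{p+2},\quad\lambda\ge0.\end{cases}$$
The density proportional to $x^{p-1}g_{r,\lambda}(x)$ has a second moment that is continuous and strictly decreasing in $\lambda$. It runs from $\infty$ to $pr^2/(p+2)$ in the first case, and from $pr^2/(p+2)$ to $0$ in the second. Exactly one $\lambda$ therefore gives second moment $p$. Call the resulting density $h_r^*\in\mathcal H$.

**Proposition 11.** *For all $p\ge2$ and $r>0$, we have $\sup_{h\in\mathcal H}h(r)=h_r^*(r)$, and*
$$\frac{c\,e^{-Cp\iota(\rho)}}{p^{-1/2}+|\Delta|}\le h^*_r(r)\le\frac{C\,e^{-cp\iota(\rho)}}{p^{-1/2}+|\Delta|}.$$

*Proof.* We use a sign-change argument, as in [M, Lemma 7] and Feng et al. [2021]. Suppose that $h\in\mathcal H$ and $h(r)>h_r^*(r)$.

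If $r<\sqrt{p+2}$, monotonicity of the generator gives $h>h_r^*$ on $(0,r]$, and $\log(h/h_r^*)$ is concave on $[r,\infty)$. If $r\ge\sqrt{p+2}$, then $\log(h/h_r^*)$ is concave on $(0,r]$, and $h\ge h_r^*=0$ beyond $r$. In both cases $h-h_r^*$ changes sign at most once.

If it changes sign at $x_0$, then $(x^2-x_0^2)(h-h_r^*)$ has constant sign and integral zero. If it does not change sign, the same is true of $h-h_r^*$. Hence $h=h_r^*$ almost everywhere. Both functions are left-continuous, so $h(r)=h_r^*(r)$, a contradiction.

For the lower estimate, apply (8) with $\sigma=\min(1,p^{-1/2}+|\Delta|)$. Then $|\Delta|/\sigma\le\max(1,|\Delta|)\le1+Cp\iota(\rho)$.

For the upper estimate, choose a universal $K\ge2$ with $K\ge12\sigma_h$ for all $h$. Corollary 9 covers $\Delta\le K$. Suppose that $\Delta>K$, that $h(x)=x^{p-1}g(x)$ belongs to $\mathcal H$, and that $h(r)>0$.

Put $r_1=\sqrt p+K/2$. By (F1), $h$ is non-increasing beyond $r_1$. The right derivative of $\log g$ at $r_1$ is thus at most $-(p-1)/r_1$, and concavity gives
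$$h(r)\le h(r_1)\,e^{-(p-1)\iota(r/r_1)}.$$
Here $h(r_1)\le C$ by Corollary 9, and $r/r_1-1\ge c(\rho-1)$. Hence $h(r)\le Ce^{-cp\iota(\rho)}$. Since $p\iota(\rho)\ge c\Delta$, reducing $c$ supplies the factor $1/(p^{-1/2}+\Delta)$. ∎

**Remark:** The exponents for $\mathcal H$ and $\mathcal R$ have the same order when $\Delta\le p^{1/6}$ and when $\Delta\ge\sqrt p$. Between these values they have orders $\Delta^2$ and $\Delta^{1/2}p^{1/4}$ respectively. This is the only range in which spherical symmetry changes the order of the exponent.

## References

[M] Untitled working manuscript on elliptical log-concave densities, Section 5, "Envelope bounds".

K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. *arXiv:2610.07728*, 2026.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. *arXiv:2610.05474*, 2026.

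S. G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, pages 37–43. Springer, 2003.

S. Brazitikos and E. Milman. Thin-shell implies small-ball deviation via Gaussian tilts. *arXiv:2608.20816*, 2026.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. *arXiv:2607.23307*, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

O. Y. Feng, A. Guntuboyina, A. K. H. Kim, and R. J. Samworth. Adaptation in multivariate log-concave density estimation. *The Annals of Statistics*, 49:129–153, 2021.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

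M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105:843–854, 1983.

O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geometric and Functional Analysis*, 21:1043–1068, 2011.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44:2756–2779, 2016.

B. Klartag. Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society*, 249, 2017. arXiv:1408.6322.

B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *arXiv:2406.01324*, 2024.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35, 2025a.

B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. *arXiv:2507.15495*, 2025b.

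B. Letwin. The KLS constant is $O(\log^{1/4}n)$. *arXiv:2607.24164*, 2026.

G. Paouris. Concentration of mass on convex bodies. *Geometric and Functional Analysis*, 16:1021–1049, 2006.

G. Paouris and P. Valettas. Variance estimates and almost Euclidean structure. *Advances in Geometry*, 19:165–189, 2019.

M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49:650–672, 2021.
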